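\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\qa}{q^{\mathrm a}}
\newcommand{\qu}{q^{\mathrm u}}
\newcommand{\xe}{x^{\mathrm{end}}}
\newcommand{\xm}{x^{\mathrm{mid}}}
\newcommand{\xb}{x^{\mathrm{base}}}
\newcommand{\tr}{{\mathrm T}}

\title{A short stability proof for end-effector formation control of mixed
fully- and under-actuated manipulators with flexible joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Jayawardhana and Xin proposed distributed formation controllers for the
end-effectors of gravity-free planar two-link manipulators with flexible
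joints, some of which have a passive joint. We give a short proof that these
controllers locally stabilize a reachable desired shape, under one condition
on the passive-active (PA) manipulators. The condition is also necessary, and
it follows from the restriction on the mechanical parameters that the original
proof uses. One scalar identity treats both kinds of underactuated
manipulator, and the finiteness of the set of critical values of the formation
potential replaces the analysis of Jacobian ranks. No assumption on singular
configurations is needed. An example shows that the original rank analysis
contains an invalid step, which our proof avoids.
\end{abstract}

\section{Introduction}

Virtual springs offer a simple way to hold the end-effectors of several
manipulators in a prescribed shape. Wu et al.~\cite{wu} develop this approach
for fully-actuated manipulators. Peng, Jayawardhana and Xin extend it to groups
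that contain underactuated two-link manipulators, first without joint springs
\cite{pjx0} and then with a torsional spring at every joint \cite{pjx}. The
latter work allows active-passive (AP) manipulators, driven only at the first
joint, and passive-active (PA) manipulators, driven only at the second. Its
main result \cite[Theorem~3.1]{pjx} states that the formation is achieved
locally.

To our knowledge, \cite{pjx} contains the only earlier proof of this result. It
starts from an energy function and LaSalle's principle. Two separate lemmas
then show that a passive joint rests whenever the active joint rests under a
constant torque. The AP lemma, which \cite{pjx} traces to
\cite[Chapter~8]{fl}, is proved by repeated integration, and the PA lemma by
differentiation and elimination. Finally, a rank analysis for each type of
manipulator, and another for the graph, is used to deduce that the formation
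error vanishes. This last part requires the manipulators to avoid certain
singular angles. It also relies on an incorrect form of the chain rule, as we
explain in Section~\ref{sec:ex}.

This paper makes three contributions. Firstly, we replace the two lemmas by one
observation. If the active joint is at rest, then the passive joint is a
harmonic oscillator. Substituting this motion into the equation of the active
joint gives an identity that forces the amplitude to be zero, apart from one
exceptional PA configuration.

Secondly, we remove the rank analysis. As a function of the active angles, the
formation potential is a trigonometric polynomial, so it has finitely many
critical values. Hence every equilibrium of sufficiently low energy has zero
formation error, whatever the ranks of the Jacobians. The finiteness is
classical (see \cite[Corollary~2.8]{milnor}), and we include a short proof that
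follows the standard argument for generic smoothness in characteristic zero.
The closest idea in formation control is due to Oh and Ahn \cite{oh}, who use
{\L}ojasiewicz's inequality to dispense with infinitesimal rigidity for point
agents. The energy function and the use of LaSalle's principle are taken from
\cite{pjx}, and they follow the method of Takegaki and Arimoto \cite{ta}.

Thirdly, we determine exactly when the result holds. The proof in \cite{pjx}
invokes the restriction $\alpha_{i,2}\ne\alpha_{i,3}$ on the parameters of the
PA manipulators \cite[Lemma~3.2]{pjx}, although the theorem there does not list
it. The theorem is false if this restriction is simply omitted. For a reachable
desired shape, we prove local convergence under a weaker condition, and we show
that this condition is necessary.

Section~\ref{sec:pre} sets up the model and the problem, and
Section~\ref{sec:main} states and proves the theorem. Sections~\ref{sec:ex}
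and~\ref{sec:con} contain the example and the conclusion. The two lemmas that
we use are proved in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\emph{Notation:} We write $\T=\R/2\pi\mathbb Z$ and
$\nu(\phi)=[-\sin\phi,\ \cos\phi]^\tr$. A critical value of a function is its
value at a point where its gradient vanishes.

\subsection{Manipulator Dynamics and Kinematics}

We use the model of \cite{pjx}. Each of $N\ge2$ manipulators moves in a common
gravity-free plane according to
\begin{equation}\label{dyn}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+K_iq_i=u_i,
\end{equation}
where $q_i=[q_{i,1},q_{i,2}]^\tr$, $K_i=\operatorname{diag}(K_{i,1},K_{i,2})$
is positive definite, and
\begin{align*}
M_i&=\begin{bmatrix}
\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos q_{i,2}&
\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}\\
\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}&\alpha_{i,2}\end{bmatrix},\\
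C_i&=\alpha_{i,3}\sin q_{i,2}\begin{bmatrix}
-\dot q_{i,2}&-\dot q_{i,1}-\dot q_{i,2}\\ \dot q_{i,1}&0\end{bmatrix}.
\end{align*}
The constants $\alpha_{i,j}$ are positive, $M_i$ is positive definite, and
$\dot M_i=C_i+C_i^\tr$. An AP manipulator has $u_{i,2}=0$, a PA manipulator has
$u_{i,1}=0$, and a fully-actuated one has both inputs available. With link
lengths $L_{i,j}$, base position $\xb_i$ and base orientation $\beta_i$, the
mid-joint and the end-effector are located at
\begin{equation}\label{kin}
\xm_i=\xb_i+L_{i,1}\nu(q_{i,1}+\beta_i),\qquad
\xe_i=\xm_i+L_{i,2}\nu(q_{i,1}+q_{i,2}+\beta_i).
\end{equation}
Symbols without the index $i$ denote stacked vectors or block diagonal
matrices. The superscripts `a' and `u' select the active and the passive
joints, and $n$ is the number of active joints. The \emph{virtual end-effector
position} $\widehat x(\qa)\in\R^{2N}$ is the value of $\xe$ when $\qu=0$. The
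reachable space is $\mathcal W=\widehat x(\T^n)$.

\subsection{Formation Graph and Problem Description}

Let $\mathcal G$ be an undirected graph on the manipulators, and let
$x^*\in\R^{2N}$ be a reference position. The edge function $f(x)$ stacks, over
the edges $(i,j)$, the vectors $x_i-x_j$ in the displacement-based method and
the numbers $\|x_i-x_j\|^2$ in the distance-based method. As in \cite{pjx},
$\mathcal G$ is connected in the first method. In the second,
$(\mathcal G,x^*)$ is infinitesimally rigid, meaning that $\partial f/\partial
x$ has rank $2N-3$ at $x^*$. For a positive definite diagonal matrix $k_S$,
define the formation error and the potential by
\begin{equation}\label{pot}
e=f(\widehat x(\qa))-f(x^*),\qquad P(\qa)=\tfrac12e^\tr k_Se .
\end{equation}

Let $\mathcal S$ be the set of images of $x^*$ under rotations and
translations. The set $\mathcal S_W$ of desired and reachable shapes appears in
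\cite{pjx} both as a set defined by the edge constraints and as a subset of
$\mathcal S$. We allow either choice:
\begin{equation}\label{SW}
\mathcal S_W=\{x\in\mathcal W:f(x)=f(x^*)\}\qquad\text{or}\qquad
\mathcal S_W=\{x\in\mathcal W\cap\mathcal S:f(x)=f(x^*)\}.
\end{equation}
Put $Z=\{\qa\in\T^n:\widehat x(\qa)\in\mathcal S_W\}$. We need only the
following property:
\begin{equation}\label{clopen}
Z\subset P^{-1}(0),\quad\text{and both $Z$ and $P^{-1}(0)\setminus Z$ are
compact.}
\end{equation}
For the first choice, $Z=P^{-1}(0)$. In the displacement-based method the two
choices agree, since $\mathcal G$ is connected. In the remaining case,
\eqref{clopen} holds because the closed set $\mathcal S$ is relatively open in
$\{x:f(x)=f(x^*)\}$, which is the familiar fact that infinitesimal rigidity
implies rigidity \cite{ar}. Indeed, some $2N-3$ components of $f$ have
independent gradients at $x^*$. Near $x^*$, their level set is a
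three-dimensional manifold containing the three-dimensional manifold
$\mathcal S$, so the two coincide there. Rigid motions carry this conclusion to
every point of $\mathcal S$.

\begin{problem}[\cite{pjx}]\label{prob}
Find control laws such that $\xe(t)\to\mathcal S_W$ and $\dot q(t)\to0$ as
$t\to\infty$, where $u_i$ uses only $q_i$, $\dot q_i$ and the positions
$\xm_j,\xe_j$ of the neighbors $j$ of $i$.
\end{problem}

\section{Stability of the Distributed Formation Controller}\label{sec:main}

\subsection{The Closed-loop System}

For a gain $k_D>0$, the controller of \cite[Theorem~3.1]{pjx} applies the
active torques
\begin{equation}\label{ctrl}
u^{\mathrm a}=-\nabla P(\qa)-k_D\dot q^{\mathrm a}+K^{\mathrm a}\qa .
\end{equation}
To match the notation there, let $\widehat e_i$ be the gradient of
$\frac12e^\tr k_Se$ with respect to $\widehat x_i$. The $i$-th block of
$\nabla P$ is $(\partial\widehat x_i/\partial\qa_i)^\tr\widehat e_i$, and
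$\partial\widehat x_i/\partial\qa_i$ is the matrix called $J_i$ or
$r_i\bar J_i$ in \cite{pjx}. This block involves only $q_i$ and the neighbors'
$\widehat x_j$. By \eqref{kin}, $\xm_j$ and $\xe_j$ determine $q_j$ modulo
$2\pi$, and hence $\widehat x_j$. So \eqref{ctrl} has the form required in
Problem~\ref{prob}.

The active and passive rows of the closed-loop system are
\begin{equation}\label{cl}
(M\ddot q+C\dot q)^{\mathrm a}=-\nabla P(\qa)-k_D\dot q^{\mathrm a},\qquad
(M\ddot q+C\dot q)^{\mathrm u}=-K^{\mathrm u}\qu .
\end{equation}
These equations are $2\pi$-periodic in each active angle, so we regard $\qa$ as
a point of $\T^n$, embedded in $\R^{2n}$ by cosines and sines. The desired
equilibria form the set
\[
\Omega=\{(\qa,\qu,\dot q):\qa\in Z,\ \qu=0,\ \dot q=0\}.
\]
The exceptional configurations form the compact set
\[
D=\{\qa\in\T^n:\ \alpha_{i,2}=\alpha_{i,3}\text{ and }\cos q_{i,2}=-1
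\text{ for some PA manipulator }i\}.
\]
Note that $D$ is empty if $\alpha_{i,2}\ne\alpha_{i,3}$ for every PA
manipulator.

\begin{lemma}\label{lem:rest}
If $\qa$ is constant along a solution of \eqref{cl} for all $t\ge0$, and
$\qa\notin D$, then $\qu\equiv0$ and $\nabla P(\qa)=0$.
\end{lemma}

\begin{lemma}\label{lem:crit}
The function $P$ has finitely many critical values.
\end{lemma}

Appendices~\ref{app:A} and~\ref{app:B} prove these lemmas.

\subsection{Stability Analysis}

\begin{theorem}\label{thm}
Consider the manipulators and either formation method of
Section~\ref{sec:pre}, with $\mathcal S_W\ne\emptyset$.
\begin{enumerate}
\item[(a)] Suppose that $Z\cap D=\emptyset$, as is the case if
$\alpha_{i,2}\ne\alpha_{i,3}$ for every PA manipulator. Then $\Omega$ is
asymptotically stable, and \eqref{ctrl} solves Problem~\ref{prob} locally:
every solution starting in some neighborhood of $\Omega$ satisfies
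\[
\xe(t)\to\mathcal S_W,\qquad \xe(t)-\widehat x(\qa(t))\to0,\qquad
\dot q(t)\to0 .
\]
\item[(b)] If $Z\cap D\ne\emptyset$, then there are solutions starting
arbitrarily close to $\Omega$ for which $\dot q(t)$ does not tend to $0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ass}
In addition to $\mathcal S_W\neq\emptyset$, Assumption~1 of \cite{pjx} asks for
a $\mu>0$ such that, whenever $\|e\|\le\mu$, one has
$q_{i,2}+\beta_i\notin\pi\mathbb Z$ for the fully-actuated manipulators and
$\qa_i+\beta_i\notin\frac\pi2\mathbb Z$ for the others. Theorem~\ref{thm} does
not need these conditions. Thus (a) contains \cite[Theorem~3.1]{pjx} with the
parameter restriction used in its proof, and by (b) it covers every case in
which the conclusion of that theorem is true.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) By \eqref{cl} and $\dot M=C+C^\tr$, the energy
\begin{equation}\label{U}
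U=P(\qa)+\tfrac12\dot q^\tr M\dot q+\tfrac12(\qu)^\tr K^{\mathrm u}\qu
\qquad\text{satisfies}\qquad \dot U=-k_D\|\dot q^{\mathrm a}\|^2 .
\end{equation}
By \eqref{clopen}, $Z$ has a compact neighborhood $O\subset\T^n$ that meets
neither $D$ nor $P^{-1}(0)\setminus Z$. Then $P>0$ on the compact boundary
$\partial O$. By Lemma~\ref{lem:crit}, we can choose $\gamma>0$ below every
positive critical value of $P$ and below every value of $P$ on $\partial O$.
The set
\[
\Xi=\{(\qa,\qu,\dot q):\qa\in O,\ U\le\gamma\}
\]
is a compact neighborhood of $\Omega$. It is positively invariant, because
$P\le U\le\gamma$ keeps $\qa$ away from $\partial O$. Within $\Xi$, the
nonincreasing function $U$ vanishes exactly on $\Omega$, so $\Omega$ is stable.

By LaSalle's principle \cite[Theorem~4.4]{khalil}, every solution in $\Xi$
approaches the largest invariant subset of $\Xi\cap\{\dot U=0\}$. Along a
solution in that subset, $\qa$ is constant, so Lemma~\ref{lem:rest} gives
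$\qu=0$, $\dot q=0$ and $\nabla P(\qa)=0$. Thus $P(\qa)$ is a critical value
not exceeding $\gamma$, and it must be zero. Hence
$\qa\in O\cap P^{-1}(0)=Z$, and the subset lies in $\Omega$. On $\Omega$ we
have $\xe=\widehat x\in\mathcal S_W$ and $\dot q=0$, so the three limits follow
by continuity.

(b) Take $\qa\in Z\cap D$, and let $i$ be a PA manipulator as in the definition
of $D$. Then $M_{i,21}=0$ and $C_i=0$. Also $\nabla P(\qa)=0$, since $\qa$
minimizes $P$. Hold $\qa$ fixed, set the other passive angles to zero, and let
$q_{i,1}=A\sin\omega t$ with $\omega^2=K_{i,1}/M_{i,11}$. This solves
\eqref{cl} for every amplitude $A>0$, however small.
\end{proof}

\begin{remark}\label{rem:basin}
If $D=\emptyset$ and $\mathcal S_W$ is the first set in \eqref{SW}, we may take
$O=\T^n$. Every solution with $U(0)<\gamma_*$ then converges to $\Omega$, where
$\gamma_*$ is the least positive critical value of $P$ (infinite if there is
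none). This bound cannot be increased, because a critical point at level
$\gamma_*$ gives an equilibrium outside $\Omega$.
\end{remark}

\section{An Illustrative Example}\label{sec:ex}

This section is not needed for the proof. It explains why the rank analysis has
to be replaced, and why a condition on the PA manipulators is required. For an
underactuated manipulator, the proof in \cite{pjx} uses the identity
\begin{equation}\label{wrong}
\widehat e_{i,X}\,\frac{\partial\widehat x_{i,X}}{\partial\qa_i}
=\widehat e_{i,Y}\,\frac{\partial\widehat x_{i,Y}}{\partial\qa_i},
\end{equation}
where $X,Y$ label the two coordinates; it also appears in the proof of
\cite[Theorem~3.1]{pjx0}. The chain rule says only that the \emph{sum} of the
two sides is $\partial P/\partial\qa_i$.

Let manipulators 1, 2 and 3 be fully-actuated, AP and PA, with link lengths
$(1,1)$, $(\frac12,\frac12)$ and $(\frac23,1)$. Take arbitrary bases,
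$\beta_1=0$ and $\beta_2=\beta_3=\pi/4$. Use the displacement-based method with
edges $(1,2)$, $(2,3)$ and $k_S=I_4$. Write $\phi_i=\qa_i+\beta_i$ for $i=2,3$,
and $v=\nu(\pi/4)$. Let $\bar q^{\mathrm a}$ be given by $q_1=[0,\pi/2]^\tr$,
$\phi_2=\pi/4$ and $\phi_3=5\pi/4$, and put
$\bar x=\widehat x(\bar q^{\mathrm a})$. For $\eta\ge0$, choose
$x^*=(\bar x_1,\bar x_2,\bar x_3+\eta v)$. The errors on the two edges are
\[
e_{12}=\widehat x_1-\bar x_1-\nu(\phi_2)+v,\qquad
e_{23}=\nu(\phi_2)-\nu(\phi_3)-(2-\eta)v .
\]

Fix a small $\mu>0$ and let $0\le\eta\le\mu$. Then $\mathcal S_W\ne\emptyset$.
Indeed, $e_{23}=0$ at $\phi_2=\pi/4+\delta$, $\phi_3=5\pi/4-\delta$ with
$2\cos\delta=2-\eta$, and $e_{12}=0$ can then be solved because $\bar x_1$ is
interior to the reachable disk of manipulator~1. Moreover, $\|e\|\le\mu$
implies $v^\tr e_{23}\ge-\mu$, and so
\[
\cos(\phi_2-\pi/4)+\cos(\phi_3-5\pi/4)\ge2-2\mu .
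\]
Thus $\phi_2$ is near $\pi/4$ and $\phi_3$ is near $5\pi/4$. In turn,
$\widehat x_1$ is near $\bar x_1$, so $\cos q_{1,2}$ is near $0$. Therefore
Assumption~1 of \cite{pjx}, recalled in Remark~\ref{rem:ass}, holds in all
three cases below.

1) \emph{Case 1 ($0<\eta\le\mu$):} At $\bar q^{\mathrm a}$ we have
$\widehat e_1=0$ and $\widehat e_2=-\widehat e_3=\eta v$. Since $v$ is normal
to the circles traced by $\widehat x_2$ and $\widehat x_3$, we get
$\nabla P=0$. For $i=2$, the two sides of \eqref{wrong} are $\eta/2$ and
$-\eta/2$. The state $(\bar q^{\mathrm a},0,0)$ is an equilibrium with $e\ne0$
and $U=\eta^2/2\le\mu^2/2$. So the initial condition $U(0)\le\mu^2/2$ used in
the proof in \cite{pjx} does not guarantee convergence to $\mathcal S_W$.

2) \emph{Case 2 ($\eta=0$ and $\alpha_{3,2}\ne\alpha_{3,3}$):} The set $Z$
consists of two points, one for each elbow position of manipulator~1. At both,
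$\partial e_{23}/\partial\qa$ has rank one, so the Hessian of $P$ is singular.
Linearization does not establish asymptotic stability here, but
Theorem~\ref{thm}(a) applies.

3) \emph{Case 3 ($\eta=0$ and $\alpha_{3,2}=\alpha_{3,3}$):} In terms of the
mass $m$, the center-of-mass distance $l$ and the central moment of inertia $I$
of the second link, $\alpha_{3,2}=ml^2+I$ and $\alpha_{3,3}=mL_{3,1}l$. Both
equal $m/3$ if this link is a uniform rod. Now $\bar q^{\mathrm a}\in Z\cap D$,
and Theorem~\ref{thm}(b) shows that local convergence fails although
Assumption~1 of \cite{pjx} holds.

\section{Conclusion}\label{sec:con}

For a reachable desired shape, the controller of \cite{pjx} achieves the
formation locally if and only if no desired configuration fully folds a PA
manipulator with $\alpha_{i,2}=\alpha_{i,3}$. Besides the energy balance, the
proof uses one identity for a harmonic oscillator and the finiteness of the set
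of critical values of a trigonometric polynomial. The same argument serves the
distance-based and the displacement-based methods, with any number of
underactuated manipulators.

\appendix

\section{Proof of Lemma~\ref{lem:rest}}\label{app:A}

Fix an underactuated manipulator, drop its index, and call its passive angle
$p$. The diagonal entry of $M$ belonging to $p$ does not depend on $p$, so the
passive row of \eqref{cl} reads $\ddot p=-\omega^2p$ with a constant
$\omega>0$. Hence $p$ sweeps an interval $[-A,A]$ with $A\ge0$, and
$\dot p^2=\omega^2(A^2-p^2)$. The active row then says that
\begin{equation}\label{key}
(\alpha_2+\alpha_3\cos q_2)\,p\pm\alpha_3(A^2-p^2)\sin q_2
\quad\text{is constant for }p\in[-A,A],
\end{equation}
with the plus sign for AP and the minus sign for PA.

Suppose that $A>0$. For AP we have $q_2=p$, and the derivative of \eqref{key}
at $p=0$ is $\alpha_2+\alpha_3+\alpha_3A^2>0$, a contradiction. For PA, $q_2$
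is constant, and the coefficients of $p^2$ and $p$ in \eqref{key} must vanish.
This gives $\sin q_2=0$ and $\alpha_2+\alpha_3\cos q_2=0$, so $\qa\in D$, again
a contradiction. Therefore $\qu\equiv0$. All joints are now at rest, and
\eqref{cl} gives $\nabla P(\qa)=0$. \qed

\section{Proof of Lemma~\ref{lem:crit}}\label{app:B}

We use two textbook facts about a field $k$ of characteristic zero. Every
derivation of $k$ extends to the algebraic closure $\bar k$, by implicit
differentiation of minimal polynomials \cite[Chapter~VIII, \S5]{lang}.
Polynomials over $k$ with no common zero over $\bar k$ generate the unit ideal,
by the weak Nullstellensatz \cite[Chapter~IX, \S1]{lang}.

By \eqref{kin} and \eqref{pot}, $P=Q(c,s)$ for a real polynomial $Q$, where
$c_j$ and $s_j$ are the cosine and sine of the $j$-th active angle. Write
$Q_{c_j},Q_{s_j}$ for its partial derivatives. A critical point with value $w$
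gives a real solution of
\begin{equation}\label{sys}
Q-w=0,\qquad c_j^2+s_j^2-1=0,\qquad c_jQ_{s_j}-s_jQ_{c_j}=0
\qquad(j=1,\dots,n).
\end{equation}
Now treat $w$ as an indeterminate, let $k=\R(w)$, and let a prime denote the
extension of $d/dw$ to $\bar k$. Suppose that \eqref{sys} has a solution over
$\bar k$. Then $c_jc_j'+s_js_j'=0$, so $(c_j',s_j')=\lambda_j(-s_j,c_j)$ with
$\lambda_j=c_js_j'-s_jc_j'$. Differentiating $w=Q(c,s)$ yields the
contradiction
\[
1=\sum_{j=1}^n\lambda_j\,(c_jQ_{s_j}-s_jQ_{c_j})=0 .
\]
Hence $1$ is a combination of the left-hand sides of \eqref{sys} with
coefficients in $\R(w)[c,s]$. Clearing denominators expresses a nonzero
polynomial $g(w)\in\R[w]$ as such a combination with coefficients in
$\R[w,c,s]$. Evaluating at a critical point shows that every critical value is
a root of $g$. \qed

\end{document}
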